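# Retrain or Tabulate: The Cost of Exact Data Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate data deletion is motivated by the belief that removing training points exactly is as expensive as retraining. We prove this for the number of memory reads in logistic regression, in exact real arithmetic and without any complexity assumption. Suppose that $n$ points in $\mathbb R^d$ are drawn from a density and preprocessed, in unlimited time, into $S$ real numbers. Then all but $Snd$ of the $\binom nk$ requests to delete $k$ points require reading $(n-k)d$ numbers, which is the size of the entire retained dataset. This holds for both the regularized minimizer and SGD. Linear regression does admit exact deletion of a point in $O(d)$ time, but we show that this speed is fragile. If the point must also vanish from the precomputed memory, the cost is $\Theta(d^2)$ once $n\ge d^3$. If requests arrive online, every deterministic method with cost independent of $n$ needs $\Omega(d^2)$ time, even for relative error $0.99$.

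## 1 Introduction

People who contribute data to a machine learning model may later withdraw it, and privacy law increasingly gives them the right to do so. The model owner must then produce the model that the remaining data would have given. There are two obvious ways to comply. One is to retrain at every request. The other is to train in advance on every subset that might be left, and look the answer up.

Izzo et al. (2021) proposed a computational model for studying what lies between these extremes. Precomputation is free, short of building the full table, and only the work done after a request is charged. In this model they gave the *projective residual update* (PRU), an approximate method with cost linear in the dimension $d$ and independent of the sample size $n$.

Their work raises two questions. They turn to approximation on the grounds that exact deletion generally calls for retraining, with logistic regression under SGD as their example. Is this true? They also ask whether their methods extend to an online setting, where the precomputed data must be maintained between requests. Can a cost of $O(d)$ survive there?

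With free precomputation and full access to the data, we know of no earlier unconditional lower bound for either model beyond the output size $d$. We give tight bounds for both.

**Summary of contributions.**

- For logistic regression, the two obvious methods are essentially the only exact ones. Saving even one read on a typical request takes memory $\Omega(\binom nk/(nd))$. Nearly the same bound holds for computing a single retrained prediction (Theorem 1).
- For linear regression, an exact method that also removes the deleted point from its memory needs time $\Omega(\min\{d^2,\sqrt{nd}\})$, even with unlimited memory. The PRU is subject to a bound of the same kind (Theorem 5).
- No deterministic online method for linear regression has cost $o(d^2)$ independent of $n$, even if it only has to improve on the original model by one percent (Theorem 6).

The first two results concern exact real arithmetic. The third holds at finite precision.

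## 2 Notation and Problem Setup

A request is a set $I\subseteq[n]$ of size $k$, and $m=n-k$ points are retained. We assume $d\ge2$ and $m\ge\max\{d,8,n/2\}$.

- $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$. The dataset is $D$, and $D_I$ denotes the deleted points.
- $\theta^{\rm full}$ is the model trained on all points, and $\theta^{\setminus I}$ is the model trained on the retained points.
- For **logistic regression** we absorb the labels $\pm1$ into the features, so $D=X$. With $\sigma(z)=1/(1+e^{-z})$ and a fixed $\lambda>0$,
$$\theta^{\setminus I}=\arg\min_\theta\ \sum_{i\notin I}-\log\sigma(x_i^\top\theta)+\tfrac\lambda2\|\theta\|^2 .$$
- An **SGD model** for $I$ is obtained from $\theta=0$ by two or more passes over the retained points, each pass in any order. A step is $\theta\leftarrow\rho\theta+\eta\,\sigma(-x_i^\top\theta)x_i$, with fixed $\eta,\rho\neq0$.
- For **linear regression**, $D=(X,Y)$ and $\theta^{\rm full}=A^{-1}b$, where $A=X^\top X+\lambda\,\mathrm{Id}$, $b=X^\top Y$ and $\lambda\ge0$.

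Except in Proposition 3 and Theorem 6, $D$ is drawn from an arbitrary distribution with a Lebesgue density.

**Deletion methods.** Call a map *piecewise analytic* if, outside a null set, its domain splits into countably many measurable pieces, on each of which it agrees with a real-analytic map defined on an open set containing the piece. A method has two stages.

1. Precomputation stores $M(D,\omega)\in\mathbb R^S$. Here $M$ is piecewise analytic and $\omega$ is an independent random vector with a density.
2. On request $I$, the method selects a set $T_I$ of cells and a decoder $g$ from a fixed countable family of analytic maps on open sets. It outputs $g(M_{T_I},D_I,\omega')$, where $\omega'$ is fresh randomness. It may also overwrite a set $W_I$ of cells.

The choices of $T_I$, $g$, $W_I$ and the written values may be any measurable functions of $(I,D,\omega,\omega')$. We charge only for the $|T_I|$ *reads* and $|W_I|$ *writes*.

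This covers every terminating randomized real-arithmetic program with comparisons, rounding, indirect addressing, roots, exponentials and logarithms. Such a program has countably many execution traces and is analytic along each. It may even call an exact logistic regression solver at no cost.

## 3 Methods

We first recall the upper bounds that our results match.

**Retraining.** Storing the data takes $O(nd)$ cells. A logistic deletion then reads $md$ of them.

**Tabulation.** Storing every $\theta^{\setminus I}$ takes $d\binom nk$ cells, and a deletion reads $d$. For $k=1$ this table is no larger than the data, but its entries still depend on the deleted point afterwards.

**Sherman–Morrison updates.** For linear regression one can store the data, $A^{-1}$ and $b$. A point is deleted exactly in $O(d^2)$ time. This can be repeated, and the memory keeps no trace of the point.

**The PRU.** For linear regression, the PRU computes the retrained predictions $x_j^\top\theta^{\setminus I}$, $j\in I$, from the stored hat matrix. In $O(k^2d)$ time it returns the model closest to $\theta^{\rm full}$ that makes these predictions.

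*Table 1: Cells accessed per request. The last four lower bounds are new.*

| Setting | Upper bound | Lower bound |
|---|---|---|
| Linear, one point | $O(d)$ | $d$ |
| Linear, one point, memory forgets, $n\ge d^3$ | $O(d^2)$ | $d^2/20$ |
| Linear, online, deterministic, cost independent of $n$ | $O(d^2)$ | $\Omega(d^2)$ |
| Logistic, one point, memory forgets | $O(nd)$ | $n/2-3$ |
| Logistic, $k$ points, $nd\le S<\binom nk/(nd)$ | $(n-k)d$ | $(n-k)d$ |

## 4 The Cost of Exact Deletion

The idea of the proof is to differentiate the method. If it reads fewer than $md$ cells, some perturbation of the retained data leaves those cells unchanged to first order. The retrained model must then be unchanged as well. This imposes a polynomial equation on the residuals $\sigma(-x_i^\top\theta^{\setminus I})$, with coefficients determined by the data and the Jacobian of the memory. We show that the residuals of all requests are algebraically independent. Each fast request therefore uses up one degree of freedom of the Jacobian, which has only $Snd$ entries.

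**Theorem 1.** *Fix a method with $S$ cells for logistic regression. The following hold almost surely.*

*(a) At most $Snd$ requests are answered with $\theta^{\setminus I}$ using fewer than $md$ reads.*

*(b) At most $Snd$ requests are answered with an SGD model for $I$ using fewer than $md$ reads.*

*(c) At most $Snd$ requests are answered with the number $v^\top\theta^{\setminus I}$ using fewer than $md-\binom{d-1}2$ reads. Here $v$ is a deleted point or a coordinate vector.*

*(d) At most $16S$ requests are answered with $\theta^{\setminus I}$ using at most $m/2$ reads.*

The proof is in Appendix B. The thresholds in (a) and (b) equal the number of reads made by retraining. For example, give a method the $O(n^2)$ memory of the PRU, with $d=o(n)$. Almost every request to delete four points then costs a full pass over the data.

Part (d) says that answering most requests with $o(n)$ reads takes memory within a factor $O(d)$ of the full table. Part (b) lets the method choose the order of the passes. It therefore covers exact deletion in distribution (Ginart et al., 2019) for SGD with random reshuffling. Part (c) shows that the exact predictions on which the PRU is built have no fast logistic counterpart.

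**Corollary 2.** *Fix $c\geq1$ and let $d\le n/4$. Suppose a program with at most $n^c$ cells returns the exact logistic model after each of $\lfloor n/2\rfloor$ uniformly random single deletions. Its expected amortized cost is $\Omega_c(nd)$.*

*Proof.* Cut the sequence into blocks of $k=\lceil c\rceil+3$ requests. Fix a block, and condition on the earlier requests and the values of the points they deleted. The block is then a uniformly random batch request among $n'\ge n/2$ points. Since $\binom{n'}k\gg n^{c+2}$, Theorem 1(a) shows that it takes at least $(n'-k)d$ reads with probability $1-o(1)$. ∎

### 4.1 An error floor

When the decoder is a bounded program, we can drop every assumption on the precomputation and also allow a small error. A *computation tree* may read cells, use $D_I$ and real constants, apply $+,-,\times,\div,\exp$, and branch on signs.

**Proposition 3.** *Fix $n,d,k,\lambda$, a ball $\mathcal B$ of datasets, a depth $\tau$, and $S<\binom nk/(nd)$. There is $\varepsilon_0>0$ with the following property. For any map $M:\mathcal B\to\mathbb R^S$ and any trees of depth at most $\tau$ making fewer than $md$ reads, some dataset and request yield an output at distance more than $\varepsilon_0$ from the logistic model $\theta^{\setminus I}$.*

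The proof is in Appendix C. It gives no useful numerical value for $\varepsilon_0$.

## 5 The Cost of Forgetting

A method can return the right model while the deleted point remains recoverable from its memory. To exclude this, we apply a one-sided form of certified removal (Guo et al., 2020) to the memory itself. In this section $k=1$.

**Definition 4.** Let $M'$ be the memory after deleting point $j$. A method *$(\varepsilon,\delta)$-forgets* if, for each $j$, there is a distribution $\mu$ depending measurably on the retained data alone such that
$$\Pr[M'\in E\mid D]\le e^\varepsilon\mu(E)+\delta\qquad\text{for all Borel sets }E.$$

The natural way to reuse a one-shot method is to restore its memory to what precomputation on the retained data would have produced. Any such method $(0,0)$-forgets.

**Theorem 5.** *Let $n\ge3d$. Suppose a method with any amount of memory $(\varepsilon,\frac12)$-forgets for some finite $\varepsilon$, using at most $t$ reads and $s$ writes.*

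*(a) If it almost surely outputs $\theta^{\setminus j}$ for linear regression, then $t>d^2/20$ or $st\ge nd/20$.*

*(b) If it almost surely outputs $x_j^\top\theta^{\setminus j}$ for linear regression, then $t\ge d(d+1)/2$ or $s\ge n/d^2-3$.*

*(c) If it almost surely outputs $\theta^{\setminus j}$ for logistic regression, then $s+t\ge n/2-3$.*

The proof is in Appendix D. Forgetting makes the Jacobian of the memory sparse, so it has few degrees of freedom however large the memory is.

By (a), Sherman–Morrison is optimal up to a constant for $n\ge d^3$, and answering in $O(d)$ time forces $\Omega(n)$ cleanup work. By (b), an implementation of the PRU that forgets must either read as many numbers as the Hessian has, or do work that grows linearly with $n$.

### 5.1 Online deletion

Finally, we give up both exactness and forgetting, and ask only that requests be served one at a time. We use the standard cell-probe model. Cells and addresses have at most $c\log_2n$ bits for a constant $c$, all state between requests is kept in memory, and precomputation is arbitrary. Data entries are fixed-point numbers with $O(\log n)$ bits. Accuracy is measured by the relative $L^2$ metric of Izzo et al.

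**Theorem 6.** *Suppose a deterministic method for least squares ($\lambda=0$) accesses at most $t(d)$ cells per deletion, for every $n$. Suppose that after each deletion leaving the data of full rank, it outputs $\hat\theta$ with*
$$\|\hat\theta-\theta^{\setminus I}\|\le0.99\,\|\theta^{\rm full}-\theta^{\setminus I}\|,$$
*where $I$ is the set deleted so far. Then $t(d)=\Omega(d^2/c)$.*

The proof is in Appendix E. Maintaining $A$ and $b$ matches the bound. The hard datasets have $n$ exponential in a polynomial of $d$, so the theorem specifically rules out guarantees that are independent of $n$.

## 6 Related Work

Cao and Yang (2015) obtain exact deletion for learners that depend on a few sums over the data. Ginart et al. (2019), Bourtoule et al. (2021) and Ullah et al. (2021) redesign the learner to make exact deletion cheap. Guo et al. (2020), Izzo et al. (2021), Rubinstein and Hopkins (2026) and Gunn (2026) study approximations to retraining. Theorem 1 shows that, for logistic regression, changing the learner or approximating it is unavoidable.

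Ghazi et al. (2023), Cherapanamjeri et al. (2025) and Radić et al. (2026) bound the memory needed for deletion. Those bounds do not restrict a method that keeps the data. The closest time lower bounds are due to Jiang, Peng and Weinstein (2023), who prove $d^{2-o(1)}$ bounds for dynamic least squares under the online matrix-vector conjecture. Their reductions insert new rows. In our setting every row is known during precomputation, and no conjecture is used.

Our tools have several sources. Counting transcendence degree against free preconditioning is classical (see Winograd, 1970), as is differentiating a smooth protocol (Abelson, 1980). Algebraically independent entries are a known obstruction to sparse linear computation (Shoup and Smolensky, 1997; see also Kumar and Volk, 2019). The new steps are that retraining produces such independence across all requests, which we derive from Ax (1971), and that forgetting forces sparsity. Definition 4 relaxes history independence (Naor and Teague, 2001). Appendix E uses a pigeonhole form of cell sampling (Panigrahy et al., 2010; Clifford et al., 2015) and the separators of Pătraşcu and Demaine (2006).

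## 7 Conclusion

Exact deletion from logistic regression requires either a full pass over the data or a table of nearly all answers. For linear regression, $O(d)$ deletion gives way to $\Theta(d^2)$ when the memory must forget or when requests are repeated, in the regimes stated above.

We have not shown that every pass of SGD must be repeated, nor obtained a quantitative error floor. It also remains open whether online linear deletion without forgetting needs $\Omega(d^2)$ time when $n$ is a large polynomial in $d$.

## A Linearization and algebraic independence

Write $\operatorname{td}(\cdot/F)$ for transcendence degree over a field $F\subseteq\mathbb R$. Suppose that tuples $P_1,\dots,P_f$ of reals are jointly algebraically independent over $F_0$, and let $F\supseteq F_0$. Then
$$\sum_i\big(|P_i|-\operatorname{td}(P_i/F)\big)\le\operatorname{td}(F/F_0).\tag{1}$$
Indeed, $\sum_i|P_i|\le\operatorname{td}(F(P_1,\dots,P_f)/F_0)\le\operatorname{td}(F/F_0)+\sum_i\operatorname{td}(P_i/F)$.

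Dots denote directional derivatives. We write $dM$ for the derivative of the analytic map belonging to the piece that contains $(D,\omega)$.

**Lemma 7.** *Let $\phi$ be analytic on an open set of datasets of full measure. Almost surely, if the output on request $I$ equals $\phi(D)$, then*
$$\dot D_I=0\ \text{ and }\ \big(dM(\dot D,\dot\omega)\big)_{T_I}=0\quad\Longrightarrow\quad d\phi(\dot D)=0 .$$

*Proof.* Fix $\omega'$, a piece, a set $T$ and a decoder $g$. The function $h(D,\omega)=g(M_T,D_I,\omega')-\phi(D)$ is analytic on an open set. The points where $h=0$ and $dh\ne0$ lie in countably many smooth hypersurfaces, so they form a null set. Take the union over the countably many pieces, sets and decoders, and integrate over $\omega'$. Outside the resulting null set, a correct output implies $dh=0$. The chain rule gives the claim. ∎

We use the following case of Theorem 3 of Ax (1971).

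**Ax's theorem.** *Let $z_1,\dots,z_q$ be real-analytic functions on $\mathbb R^N$ that are $\mathbb Q$-linearly independent modulo constants. Then $\mathbb R(z_1,\dots,z_q,e^{z_1},\dots,e^{z_q})$ has transcendence degree over $\mathbb R$ at least $q$ plus the generic rank of the Jacobian of $(z_1,\dots,z_q)$.*

It has this consequence.

$(\ast)$ *Let $z_1,\dots,z_q$ be analytic functions of $X$, and put $p_a=\sigma(-z_a)$. Suppose that each $z_a$ is a polynomial in $X$ and $p$, and that the $z_a$ and the entries of $X$ are $\mathbb Q$-linearly independent modulo constants. Then the $p_a$ and the entries of $X$ are algebraically independent over $\mathbb R$.*

To see this, apply Ax's theorem to these $q+nd$ functions, whose Jacobian has rank $nd$. The resulting field has transcendence degree at least $q+2nd$. It is generated by the $q+2nd$ functions $p_a$, $X_{il}$ and $e^{X_{il}}$, which must therefore be independent.

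For the minimizer, put $z_{I,i}=x_i^\top\theta^{\setminus I}$ and $p_{I,i}=\sigma(-z_{I,i})$ for $i\notin I$. These are analytic on $\mathbb R^{nd}$ by the implicit function theorem. Stationarity reads
$$\lambda\theta^{\setminus I}=\sum_{i\notin I}p_{I,i}\,x_i.\tag{2}$$

For SGD, index the iterates by words $w$ over $[n]$ with no repetition among their first three letters:
$$\theta_\emptyset=0,\qquad z_{wa}=x_a^\top\theta_w,\qquad p_{wa}=\sigma(-z_{wa}),\qquad\theta_{wa}=\rho\theta_w+\eta p_{wa}x_a .$$
Here $p_a=\frac12$ and $z_{ab}=z_{ba}=\frac\eta2x_a^\top x_b$. The *SGD residuals* are the $p_w$ with $|w|\ge2$, where $p_{ab}=p_{ba}$ is counted once.

**Lemma 8.** *For almost every $X$, the entries of $X$ and all the $p_{I,i}$ with $|I|=k$ are algebraically independent over $\mathbb Q(\lambda)$. Likewise, the entries of $X$ and the SGD residuals are algebraically independent over $\mathbb Q(\eta,\rho)$.*

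*Proof.* It suffices to prove independence as functions. Each of the countably many nonzero polynomials over the given field then defines a nonzero analytic function, which vanishes only on a null set. We verify the linear independence required by $(\ast)$.

**The minimizer.** Suppose $\sum c_{I,i}z_{I,i}$ is an affine function of $X$. It is even and vanishes at $X=0$, so it is zero. Restrict all points to the first coordinate axis and treat them as scalars.

Fix $I$, let $J=[n]\setminus I$, and fix $j\in J$. Let $Z_i$ be the operator that substitutes $x_i=0$, and apply $\prod_{i\in J}(1-Z_i)$ to the relation. Any other request $I'$ contains some $i\in J$. Its terms do not depend on $x_i$, so they are annihilated.

A zero point does not affect training. Writing $\vartheta(U)$ for the model trained on $U$, we are left with
$$\sum_{i\in J}c_{I,i}f_i=0,\qquad f_i=x_i\sum_{i\in U\subseteq J}(-1)^{|J\setminus U|}\vartheta(U).$$

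Set $x_i=1$ for $i\ne j$, and let $x_j=x\to+\infty$. For $U\ni j$, the model $\vartheta=\vartheta(U)$ solves
$$\lambda\vartheta-(|U|-1)\sigma(-\vartheta)=x\,\sigma(-x\vartheta).$$
The left side has slope at least $\lambda$ and vanishes at $\vartheta(U\setminus j)$. If $|U|\ge2$, that root is a positive constant, and
$$0\le\vartheta(U)-\vartheta(U\setminus j)\le\lambda^{-1}x\,e^{-x\vartheta(U\setminus j)} .$$
Pairing $U$ with $U\setminus j$ shows that $f_i\to0$ for $i\ne j$.

For $U=\{j\}$, the margin $\zeta=x\vartheta$ solves $\lambda\zeta(1+e^\zeta)=x^2$, so $\zeta\sim2\log x$. Thus $f_j=Cx\pm\zeta+o(1)$ for a constant $C$. This is unbounded whether or not $C=0$, which forces $c_{I,j}=0$.

**SGD.** We induct on word length. The claim holds at length two, because the forms $x_a^\top x_b$ with $a<b$ are independent modulo affine functions.

Suppose it holds through length $\ell\ge2$. By $(\ast)$, we may treat $X$ and the residuals of length at most $\ell$ as indeterminates. Margins of length at most $\ell$ involve only residuals of length less than $\ell$. If $|w|=\ell$ and $w$ ends in $b$, then
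$$z_{wa}=\eta\,p_w\,x_a^\top x_b+(\text{a polynomial in }X\text{ and shorter residuals}).$$

Consider a linear relation modulo constants. For $\ell\ge3$, the coefficient of $p_w$ gives $\sum_ac_{wa}x_a^\top x_b=0$, so every $c_{wa}$ vanishes. For $\ell=2$, the coefficient of $p_{b'b}=p_{bb'}$ gives
$$\sum_{a\notin\{b,b'\}}\big(c_{b'ba}\,x_a^\top x_b+c_{bb'a}\,x_a^\top x_{b'}\big)=0,$$
with the same conclusion. The remaining coefficients vanish by induction. ∎

## B Proof of Theorem 1

Fix an outcome at which Lemma 8 holds, and at which Lemma 7 holds for all requests and for the countably many targets involved. Let $L=\partial M/\partial X\in\mathbb R^{S\times nd}$. For a request $I$, put
$$K_I=\{\dot X:\ \dot X_I=0,\ (L\dot X)_{T_I}=0\}.$$
This space has dimension at least $md-|T_I|$ and has a basis with entries in $\mathbb Q(L)$. If the answer to $I$ is correct, the target has derivative zero along $K_I$. Call $I$ *fast* if it is counted in the part under discussion.

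**Part (a).** Let $F_0=\mathbb Q(\lambda,X)$ and $F=F_0(L)$, so $\operatorname{td}(F/F_0)\le Snd$. For a fast request, choose a nonzero $\dot X\in K_I$ with entries in $F$. Write $p_i=p_{I,i}$ and $\theta=\theta^{\setminus I}$. Differentiating (2) with $\dot\theta=0$ gives
$$\sum_{i\notin I}\Big(p_i\dot x_i-p_i(1-p_i)(\theta^\top\dot x_i)\,x_i\Big)=0.\tag{3}$$

After substituting (2) for $\theta$, this is a polynomial equation in $p$ over $F$. Its linear part is $\sum_ip_i\dot x_i$, so it is nontrivial. Hence $\operatorname{td}(p/F)\le m-1$. Each fast request contributes at least one to the left side of (1), so there are at most $Snd$ of them.

**Part (b).** For each fast request, fix a run that produces the output, and let $P_I$ consist of the $m$ residuals of its last pass. Their words begin with a listing of $[n]\setminus I$, so they occur in no other request's run. Let $F_0$ be generated over $\mathbb Q(\eta,\rho,X)$ by all SGD residuals outside these tuples, and let $F=F_0(L)$. The tuples $P_I$ are jointly independent over $F_0$.

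Choose a nonzero $\dot X\in K_I$ over $F$. At the start of the last pass, $\theta$ and $\dot\theta$ have entries in $F$. A step on a point $x$ with residual $p$ gives
$$\dot\theta^{+}=\rho\dot\theta+\eta p\,\dot x-\eta p(1-p)\,\dot z\,x,\qquad\dot z=\dot x^\top\theta+x^\top\dot\theta .$$
Regard these quantities as polynomials in $P_I$ over $F$. Neither $\dot\theta$ nor $\dot z$ involves $p$. If $\dot\theta^+$ is the zero polynomial, the coefficients of $p^2$, $p$ and $1$ give in turn $\dot zx=0$, $\dot x=0$ and $\dot\theta=0$.

If the final derivative were the zero polynomial, backward induction through the pass would give $\dot X=0$. So it is a nonzero polynomial vanishing at $P_I$, and (1) applies as before.

**Part (c).** Use the fields of part (a). Let $Z$ be the $m\times d$ retained data matrix, and put $G=ZZ^\top$ and $\gamma=Zv$. By genericity, $Z$ has rank $d$ and $\gamma_i+\gamma_l\neq0$ for all $i,l$.

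The perturbations with $\dot G=0$ and $\dot\gamma=0$ are $\dot Z=Z\Omega$, with $\Omega$ skew-symmetric and $\Omega v=0$. They form a space of dimension $\binom{d-1}2$. For a fast request $K_I$ has larger dimension, so one of its basis vectors over $F$ has $(\dot G,\dot\gamma)\ne0$.

By (2), $\lambda v^\top\theta=\gamma^\top p$ and $\lambda z=Gp$. Also $\dot p=-\Lambda\dot z$, where $\Lambda=\operatorname{diag}(p_i(1-p_i))$. Solving for $\dot p$ gives
$$0=\lambda v^\top\dot\theta=\dot\gamma^\top p-\gamma^\top(\lambda\,\mathrm{Id}+\Lambda G)^{-1}\Lambda\dot Gp .$$
The right side is a rational function of $p$ over $F$. Its expansion at $p=0$ begins
$$\dot\gamma^\top p-\frac1{2\lambda}\sum_{i,l}(\gamma_i+\gamma_l)\dot G_{il}\,p_ip_l ,$$
so it is not identically zero. Clearing denominators gives $\operatorname{td}(p/F)\le m-1$, and (1) applies.

**Part (d).** We prove a statement that will be used again.

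**Lemma 9.** *Let $X$ satisfy Lemma 8 and let $R\subseteq[n]$. Let $L$ be a matrix with at most $\nu$ nonzero entries, acting on perturbations of the first two coordinates of the points in $R$. Suppose each request $I$ in a family $\mathcal I$ has a set of rows $T_I$ such that $\dot X_I=0$ and $(L\dot X)_{T_I}=0$ imply $\dot\theta^{\setminus I}=0$. Then*
$$\sum_{I\in\mathcal I}\big(|R\setminus I|-|T_I|-2\big)\le\nu .$$

*Proof.* Let $F=\mathbb Q(\lambda,X,L)$ and fix $I$. Put $\theta=\theta^{\setminus I}$ and $u=(\theta_2,-\theta_1,0,\dots,0)$, which is nonzero by (2) and Lemma 8. Consider the perturbations $\dot x_i=c_iu$ for $i\in R\setminus I$.

The condition $(L\dot X)_{T_I}=0$ is a system of $|T_I|$ linear equations in $c$ over $F(\theta_1,\theta_2)$. Since $\theta^\top u=0$, equation (3) shows that every solution satisfies $\sum_ic_ip_i=0$. Thus $(p_i)_{i\in R\setminus I}$ lies in the row space of the system. Its transcendence degree over $F$ is therefore at most $|T_I|+2$. Now apply (1). ∎

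Take $R=[n]$ and $\nu=2Sn$. Each fast request contributes at least $m/2-2\ge n/8$, so there are at most $16S$. ∎

## C Proof of Proposition 3

The real field with exponentiation is o-minimal (Wilkie, 1996). We use three standard consequences (van den Dries, 1998):

- A definable family of nonempty sets has a definable selection.
- Definable maps are $C^1$ on the cells of a finite cell decomposition, which can be chosen compatible with finitely many given definable sets.
- The members of a definable family of one-variable functions have a uniformly bounded number of monotone pieces.

Suppose every error $\varepsilon>0$ is achievable. Apart from their real constants there are finitely many tuples of trees, so one tuple works for all $\varepsilon$. Select its constants definably in $\varepsilon$, and then select a memory $M(X,\varepsilon)$ definably. By cell decomposition there is an open box $U\times(0,\varepsilon_1)$ on which $M$ is $C^1$ and each tree follows a fixed path. Let $T_I$ be the cells read on that path.

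Each coordinate of the error $e_I(X,\varepsilon)$ is bounded by $\varepsilon$ and has boundedly many monotone pieces on every axis-parallel segment in $U$. Hence $\int_U\|\partial_Xe_I\|\,dX=O(\varepsilon)$. Along some sequence $\varepsilon\to0$, we therefore have $\partial_Xe_I\to0$ for all $I$ and almost every $X$. Fix such an $X$ that also satisfies Lemma 8.

For each $I$, choose a unit vector $\dot X^I\in K_I$ as a function of $L=\partial_XM$ that is semialgebraic over $\mathbb Q$. The tuple $(\dot X^I)_I$ lies in a bounded set, semialgebraic over $\mathbb Q$, of dimension at most $Snd$. The closure of this set has the same dimension. So the entries of a limit point, as $\varepsilon\to0$, have transcendence degree at most $Snd$.

The output has derivative zero along $\dot X^I$ at each $\varepsilon$, so in the limit $d\theta^{\setminus I}(\dot X^I)=0$. Let $F$ be generated over $\mathbb Q(\lambda,X)$ by the limit point. Equations (3) and (1) give $\binom nk\le Snd$, a contradiction. ∎

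## D Proof of Theorem 5

Call point $j$ *erased* if every perturbation $\dot D$ of that point admits some $\dot\omega$ such that $dM(\dot D,\dot\omega)$ is supported on $W_j$.

**Lemma 10.** *If the method $(\varepsilon,\delta)$-forgets, each point is erased with probability at least $1-\delta$.*

*Proof.* Condition on the retained data, and write $u$ for point $j$, which has a conditional density. Fix a piece and a set $W\subseteq[S]$. Let $\Phi(u,\omega)$ list the cells outside $W$.

On each component of its domain, the analytic map $\Phi$ has maximal rank on an open set of full measure. Restrict to these sets. There the fibers of $\Phi$ are smooth manifolds with tangent spaces $\ker d\Phi$.

Let $\mathcal C$ be the set of points at which $\ker d\Phi$ does not project onto the $u$-space. These are the critical points of the projections of the fibers to the $u$-space. By Sard's theorem, for every $\xi\in\mathbb R^S$ the set
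$$\{u:\ (u,\omega)\in\mathcal C\text{ and }\Phi(u,\omega)=\xi_{[S]\setminus W}\text{ for some }\omega\}$$
is null. Let $N(\xi)$ be its union over all pieces and all $W$, which is still null. Each $\mathcal C$ is locally closed, so the relation $u\in N(\xi)$ is $\sigma$-compact and hence Borel.

The memories $M$ and $M'$ agree outside $W_j$. So if $j$ is not erased, then almost surely $u\in N(M')$. Apply Definition 4 to $E=\{\xi:u\in N(\xi)\}$ and average over $u$:
$$\Pr[u\in N(M')]\le e^\varepsilon\int\Pr[u\in N(\xi)]\,\mu(d\xi)+\delta=\delta .\qquad\blacksquare$$

With $\delta=\frac12$, at least $n/2$ points are erased with positive probability. Fix such an outcome at which all outputs are correct and Lemma 7 holds. We also require that the entries of $D$ are algebraically independent over $\mathbb Q(\lambda)$ and, in the logistic case, that Lemma 8 holds.

Let $R$ be any set of $r$ erased points. For each feature coordinate of each $i\in R$, choose $\dot\omega$ as in the definition, and make $dM(\dot D,\dot\omega)$ a column of a matrix $L$. Each column has at most $s$ nonzero entries. By linearity and Lemma 7, if $\dot X$ is supported on $R\setminus j$ and $(L\dot X)_{T_j}=0$, then the target of request $j$ has derivative zero along $\dot X$.

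**Part (c).** Take $r=\lceil n/2\rceil$ and keep the first two coordinates of each point. Lemma 9 gives $r(n-1)-n(t+2)\le2rs$. Since $n\le2r\le n+1$, we obtain $(n+1)(s+t)\ge n(n-5)/2$. Hence $s+t\ge n/2-3$.

**Setup for linear regression.** Write $\theta=\theta^{\rm full}$, and let
$$F_0=\mathbb Q(\lambda,X_R,Y_R),\qquad F=F_0(L,A,\theta).$$
For $j\notin R$, put $\kappa_j=d+1-\operatorname{td}((x_j,y_j)/F)$. By (1),
$$\sum_{j\notin R}\kappa_j\le rds+d(d+3)/2.\tag{4}$$

Let $a_j=A^{-1}x_j$ and $c_j=y_j-x_j^\top\theta^{\setminus j}$, which is nonzero by genericity. The normal equations give $\theta^{\setminus j}=\theta-c_ja_j$. So $(x_j,y_j)$ is a rational function over $F$ of $(a_j,c_j)$, and also of $(\theta^{\setminus j},c_j)$.

For a perturbation $\dot X$ of $X_R$, put $\dot A=X_R^\top\dot X+\dot X^\top X_R$ and $\dot b=\dot X^\top Y_R$. Then
$$(A-x_jx_j^\top)\,\dot\theta^{\setminus j}=\dot b-\dot A\theta^{\setminus j}.\tag{5}$$
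Let $K_j=\{\dot X\in F^{r\times d}:(L\dot X)_{T_j}=0\}$, which has dimension at least $rd-t$.

**Part (a).** The derivative of $\theta^{\setminus j}$ in the retained labels has rank $d$, so Lemma 7 gives $t\ge d$. Suppose $t\le d^2/20$. Then $d\ge20$, and we may take $r=\lceil4t/d\rceil\le5t/d\le d/4$.

Let $N_j$ be the common kernel of the matrices $\dot A$ for $\dot X\in K_j$, and let $\kappa$ be its codimension. By (5), $\theta^{\setminus j}$ lies in an affine subspace of codimension $\kappa$ defined over $F$. Hence $\kappa_j\ge\kappa$.

For $z\in N_j\cap\ker X_R$ we have $X_R^\top\dot Xz=0$, and so $\dot Xz=0$. Every member of $K_j$ thus vanishes on a fixed subspace of codimension at most $\kappa+r$. It follows that $rd-t\le r(\kappa+r)$, which gives
$$\kappa_j\ge d-r-t/r\ge d/2 .$$
Now (4) yields $10st\ge d(n-r-d-3)\ge d(n-3d/2)\ge nd/2$.

**Part (b).** Suppose $t<d(d+1)/2$, and take $r=d$. The map $\dot X\mapsto\dot A$ has a kernel of dimension $\binom d2<d^2-t$, so some $\dot X\in K_j$ has $\dot A\ne0$.

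The vector $(A-x_jx_j^\top)^{-1}x_j$ is a nonzero multiple of $a_j$. So $x_j^\top\dot\theta^{\setminus j}=0$ and (5) give
$$a_j^\top(\dot b-\dot A\theta)+c_j\,a_j^\top\dot Aa_j=0 .$$
This is a nontrivial polynomial equation over $F$ in $(a_j,c_j)$, so $\kappa_j\ge1$. By (4), $n-d\le d^2s+d(d+3)/2$, and hence $s\ge n/d^2-3$. ∎

## E Proof of Theorem 6

Fix $d\geq4$, and put $t=t(d)$ and $h=\lfloor d/2\rfloor-1$. Let $Q\to\infty$ through powers of two, and set $B=Q^{10}$. In this proof, implied constants may depend on $d$, $t$ and $c$.

**Step 1: The dataset.** Name $2h+2$ of the coordinate vectors $e_{\rm in},e_{\rm out},e_1,\dots,e_h,e'_1,\dots,e'_h$. For $\tau\in[h^22^{h^2t}]$ and $C\in[Q]^{h\times h}$, define
$$u_\tau=\sum_p\tau^{p-1}e_p,\qquad v_\tau=\sum_q\tau^{h(q-1)}e'_q,\qquad\pi_C(\tau)=\sum_{p,q}C_{pq}\,\tau^{p-1+h(q-1)} .$$
The values $\pi_C(\tau)$ are positive integers of size $O(Q)$. The values at any $h^2$ distinct arguments determine $C$.

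Include the following points, all with label zero:

- $e_p+\gamma e'_q$, for all $p,q\in[h]$ and $\gamma\in[Q]$;
- $e_{\rm in}+u_\tau$ and $e_{\rm out}+v_\tau$, for all $\tau$;
- $e_{\rm in}-\alpha B^{-2}e_{\rm out}$, for all $\alpha\in\mathbb Z+\frac12$ with $0<\alpha<1+\max_{C,\tau}\pi_C(\tau)$.

Add the copies of these points under all other coordinate sign patterns, also with label zero. This makes $X^\top X$ diagonal with entries $O(Q^3)$. Add the point $e_{\rm in}$ with label $B$. By Lagrange's four-square theorem, four more zero-label points on each axis, with coordinates in $(2B^2)^{-1}\mathbb Z$, make $X^\top X=B\,\mathrm{Id}$. Then $\theta^{\rm full}=e_{\rm in}$ and $n=\Theta(Q)$.

**Step 2: Deletions perform comparisons.** First delete the $h^2$ points $e_p+C_{pq}e'_q$. The *continuation* $(\tau,\alpha)$ then deletes the three points indexed by $\tau$ and $\alpha$. Let $E$ be the sum of the outer products of all deleted points. We have $\|E\|=O(Q^2)$ and
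$$\theta^{\setminus I}=\sum_{l\ge0}(E/B)^le_{\rm in}.$$

Expand the out coordinate as a sum over walks from in to out. The direct step contributes $-\alpha B^{-3}$. The walks $\mathrm{in}\to p\to q'\to\mathrm{out}$ contribute $\pi_C(\tau)B^{-3}$. Every other walk of length two or three uses the entry $E_{\rm out,in}=O(QB^{-2})$ and contributes $o(B^{-3})$. Longer walks contribute $O(Q^8B^{-4})=o(B^{-3})$ in total. All other coordinates of the model move by $o(1)$.

Now multiply the out feature of every data point by $B^{-3}$. The entries still have $O(\log n)$ bits, with an absolute constant for large $Q$, and
$$\theta^{\setminus I}-\theta^{\rm full}=(\pi_C(\tau)-\alpha)\,e_{\rm out}+o(1).$$
Since $|\pi_C(\tau)-\alpha|\ge\frac12$, the accuracy guarantee forces $\hat\theta_{\rm out}$ to have the sign of $\pi_C(\tau)-\alpha$ once $Q$ is large.

**Step 3: Encoding $C$.** Let $\beta\le c\log_2n$ be the word size. Let $W_C$ be the set of at most $h^2t$ cells written during the first $h^2$ deletions. For each $\tau$, the two continuations $(\tau,\pi_C(\tau)\pm\frac12)$ together access a set $P_{C,\tau}$ of at most $6t$ cells.

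By pigeonhole, there is a set $\mathcal T_C$ of $h^2$ values of $\tau$ for which $P_{C,\tau}\cap W_C$ is the same set $T_C$. Put $V_C=\bigcup_{\tau\in\mathcal T_C}P_{C,\tau}\setminus W_C$.

Say that a set of addresses *separates* a disjoint pair $(V,W)$ if it contains $V$ and avoids $W$. There are $2^{O(\beta)}$ disjoint pairs with $|V|+|W|\le7h^2t$, and a random set separates each with probability at least $2^{-7h^2t}$. So some fixed family of $O(\beta)$ sets separates them all.

Define the *signature* of $C$ to consist of:

- the set $\mathcal T_C$;
- the addresses in $T_C$ and their contents after the first $h^2$ deletions;
- a member of the family that separates $(V_C,W_C)$.

There are $O(\beta)2^{12t\beta}$ signatures.

Suppose $C$ and $C'$ have the same signature. Their memories agree on $T_C$. They also agree on $V_C$, because the common separator contains $V_C$ and avoids both $W_C$ and $W_{C'}$. For $\tau\in\mathcal T_C$, the continuations $(\tau,\pi_C(\tau)\pm\frac12)$ therefore give the same outputs after $C'$ as after $C$. By Step 2, $\pi_{C'}(\tau)=\pi_C(\tau)$ at $h^2$ points, so $C=C'$.

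Hence $Q^{h^2}\le O(\beta)2^{12t\beta}$. Letting $Q\to\infty$ gives $t\ge h^2/(12c)$. ∎
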